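# The Price of Tractability in Capacitated Assortment Learning under a Non-parametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A firm repeatedly offers at most $K$ of $n$ products, priced in $[0,1]$, to customers with an unknown distribution of preference lists. Known policies for this problem either enumerate all assortments or have a regret bound that is linear in the horizon $T$. We ask how small the coefficient of $T$ can be for a polynomial-time policy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its infimum is exactly
$$\gamma=(e-1)\,e^{\frac1{e-1}-2}=0.41615\ldots$$
The upper bound rests on a new randomization process that converts any relaxed assortment into a feasible one and loses at most $\gamma$ on every customer type. We combine it with a subgradient method that needs no knowledge of the types and observes only whether a sale occurs. The lower bound holds even when the arrival probabilities are known and the number of customer index sets is linear in $n$. As a consequence, $\gamma$ is also the exact additive approximation threshold of the static capacitated problem.

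**Key words:** Non-parametric choice model; Capacity constraint; Linear regret; Randomized rounding; Hardness of approximation.

## 1 Introduction

### 1.1 Background and Motivation

Li et al. (n.d.) study assortment learning when the customer types are known and their arrival probabilities are not. Their LPUCB policy has regret $O(\sqrt{\kappa KT\log\kappa T})$, where $\kappa$ counts the customer index sets, but it solves one linear program for each feasible assortment. Their faster policy, bOGD-EG, maintains a relaxed assortment and randomizes it. Unless the relaxation has a unique and integral maximizer, its regret bound contains a linear term, which is $nT/2$ in their Theorem 2. They describe a seesaw between regret and computation.

We ask what the linear term should be. Since prices lie in $[0,1]$, every policy has regret at most $T$. The best coefficient of $T$ available in polynomial time is therefore a universal constant, which we call the *price of tractability*. It is the revenue per customer, as a share of the highest price, that limited computation can cost a firm however much data it collects.

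Existing results confine this constant to an interval. With equal prices the static problem is maximum coverage, so the constant is at least $1/e\approx0.368$ (Feige 1998). For an upper bound, let $r$ be the maximum over $u$ of $u$ times the probability that the optimal assortment makes a sale at price at least $u$. The argument of Berbeglia and Joret (2020) bounds the optimal revenue by $r+r\ln(1/r)$. Greedy coverage above the best price threshold earns at least $(1-1/e)r$. The difference is at most $e^{-(1-1/e)}\approx0.531$. We show that neither end of the interval is correct.

### 1.2 Contributions

We determine the constant in three steps.

**1. Randomizing assortments with the least possible loss.** We give a process that turns a relaxed assortment into at most $K$ products and loses at most $\gamma$ on every customer type (Theorem 2). It draws a price threshold and then moves capacity between expensive and cheap products, so it does not preserve the marginal offer probabilities. This is the main technical step.

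**2. Learning the relaxed assortment from sales alone.** For each fixed $\epsilon>0$, we give a polynomial-time policy with regret $(\gamma+\epsilon)T+\mathrm{poly}(n)\sqrt T$ (Theorem 3). Neither its regret nor its running time depends on $\kappa$ or on the number of types.

**3. Proving that no efficient policy does better.** It is hard to distinguish instances with optimal revenue near $2\gamma$ from instances with optimal revenue at most about $\gamma$ (Theorem 4). These instances have $\kappa=O(n)$, so LPUCB has regret $\tilde O(\sqrt{nKT})$ on them. Having few index sets thus makes learning statistically easy without lowering the price of tractability.

### 1.3 Organization of the Paper

Section 2 discusses earlier work, and Section 3 states the model and the main result. Sections 4 and 5 develop the randomization process and the learning policy. Section 6 gives the lower bound, and Section 7 concludes. Proofs are in the Appendix.

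## 2 Literature Review

### 2.1 Non-parametric Choice Models and Approximability

Farias et al. (2013) model demand by a distribution over rankings, and Chen and Mišić (2022) by a distribution over decision trees. For rankings, Aouad et al. (2018) rule out approximation ratios of order $n^{1-\epsilon}$. The known multiplicative guarantees accordingly depend on the instance, for example through the price range (Aouad et al. 2018, Berbeglia and Joret 2020) or the list length (Feldman et al. 2019). With a capacity and equal prices the ratio is $1-1/e$, which Feldman et al. (2026) use in inventory planning. Chen and Mišić (2021) study formulations and hardness for trees.

Regret measures additive loss. Bergemann and Schlag (2008) show that a random price with density $1/u$ on $[1/e,1]$ has minimax regret $1/e$. Used as a price threshold, the same rule loses at most $1/e$ in our model when there is no capacity. The excess of $\gamma$ over $1/e$ therefore needs both a capacity and unequal prices. Ahmadnejadsaein et al. (2026) compute exact additive losses under logit choice when the scarce resource is experimentation. We know of no earlier sharp additive threshold for the capacitated rank-based problem with unequal prices.

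### 2.2 Methodology

Our relaxation is the facility location program of Cornuéjols et al. (1977), and our threshold distributions modify the density of Bergemann and Schlag (2008). The learning policy uses online gradient ascent (Zinkevich 2003) within the relax-and-randomize design of Li et al. (n.d.). Hard online problems are more often evaluated against a fixed fraction of the optimum (Streeter and Golovin 2008, Kakade et al. 2009). A recent preprint in that line (arXiv:2612.26992) also builds sets by independent draws and estimates a marginal gain by a fair choice between two feasible sets.

The lower bound uses two known tests on Label Cover. One is the coverage test of Feige (1998). The other adapts the idea behind the hardness of agnostically learning monomials (Feldman 2006). Our addition is their arrangement across price levels, with almost all capacity needed at the top level.

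## 3 Problem Formulation

### 3.1 Basic Model

Product $i\in[n]$ has price $p_i\in[0,1]$, and the no-purchase option $0$ has price $p_0=0$. The feasible assortments are $\mathcal S=\{S\subseteq[n]:|S|\le K\}$. In each period one customer arrives, with type $g\in\mathcal F$ drawn independently from an unknown distribution $\boldsymbol\lambda$. When offered $S$, she selects $c(S,g)\in S\cup\{0\}$ and pays $r_g(S)=p_{c(S,g)}$. The firm sees her selection but not her type.

Following Li et al. (n.d.), let $I_{i,S}=\{g:c(S,g)=i\}$, and let $\kappa$ be the number of distinct sets $I_{i,S}$ with $i\in S\in\mathcal S$.

**ASSUMPTION 1.** *Each type $g$ has a consideration set $L_g\subseteq[n]$. If $S\cap L_g\neq\emptyset$, then $c(S,g)\in S\cap L_g$. Otherwise $c(S,g)=0$.*

The selection within $S\cap L_g$ is arbitrary. The assumption holds for every rank-based model, and hence for every random utility model. It also allows irrational behavior, including the compromise-effect trees in Example 3 of Li et al. (n.d.). Section 6.3 treats unrestricted trees.

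### 3.2 Performance Metric and Main Result

Let $R(S,\boldsymbol\lambda)=\sum_g\lambda_gr_g(S)$, and let $S^*$ maximize it over $\mathcal S$. The regret of a policy $\pi$ that offers $S_1,\dots,S_T$ is
$$\mathrm{Reg}^\pi(T,\boldsymbol\lambda)=\sum_{t=1}^T\big(R(S^*,\boldsymbol\lambda)-\mathbb E\,R(S_t,\boldsymbol\lambda)\big).$$

A randomized policy is *efficient* if its running time is polynomial in the input size, $\kappa$ and $T$. A rate $\rho$ is *attainable* if some efficient policy satisfies
$$\mathrm{Reg}^\pi(T,\boldsymbol\lambda)\le\rho T+\mathrm{poly}(\text{input size},\kappa)$$
for all $T$ and all instances obeying Assumption 1. The price of tractability $\rho^*$ is the infimum of the attainable rates. Multiplying the polynomial by $T^{c}$ for a fixed $c<1$ would not change this infimum.

**THEOREM 1.** *Let $\theta=1-1/e$ and $\gamma=\theta e^{1/\theta-2}=(e-1)e^{1/(e-1)-2}$. Then $\rho^*\le\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\rho^*=\gamma$.*

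We use the following constants throughout:
$$\gamma\approx0.416155,\qquad\theta\approx0.632121,\qquad\alpha=\gamma/\theta\approx0.658347,\qquad\beta=1-e^{-8/7}\approx0.681093.$$
The definition of $\gamma$ is equivalent to
$$\ln(\theta/\gamma)=2-1/\theta\approx0.418023.\tag{1}$$
Algorithms are written in exact arithmetic. Implementing them to sufficiently fine inverse-polynomial accuracy adds $O(1)$ to the regret.

## 4 Threshold-based Method on Randomizing Assortments

### 4.1 Constructing the Relaxation

Let $\mathcal X=\{x\in\mathbb R_+^n:\sum_ix_i\le K\}$. Write $x(A)=\sum_{i\in A}x_i$ and $N_u=\{i:p_i\ge u\}$. The relaxed revenue from type $g$ is
$$\phi_g(x)=\max\Big\{\sum_{i\in L_g}p_ia_i:\ 0\le a\le x,\ a(L_g)\le1\Big\}=\int_0^1\min\{1,x(L_g\cap N_w)\}\,dw.\tag{2}$$
The two expressions agree because it is optimal to fill $a$ in decreasing order of price. The function $\phi_g$ is concave, and $\phi_g(\mathbf 1_S)\ge r_g(S)$.

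For $z\in\mathcal X$, let $\mathrm{Draw}(z)$ be the set produced by $K$ independent draws. Each draw selects product $i$ with probability $z_i/K$, and nothing with the remaining probability. This set is always feasible.

To analyze it, consider the *Poisson set* of a vector $z'\ge0$, which contains each $i$ independently with probability $1-e^{-z'_i}$. Let $P(z')$ be the expected lowest price in this set, counted as zero if the set is empty.

**LEMMA 1.** *Suppose that $z\in\mathcal X$ is supported on $N_u$, and that $0\le z'\le z$ is supported on $L_g$. Then*
$$\mathbb E\,r_g(\mathrm{Draw}(z))\ge\min\{u,P(z')\}.$$

Revenue is not monotone in the assortment, because an added product can divert a sale. Lemma 1 restores monotonicity at the cost of capping the guarantee at the threshold $u$.

### 4.2 TR Algorithm

The cap suggests how to allocate capacity. Define
$$s(u)=-\ln(1-u),\qquad\text{so that}\quad s(\theta)=1,\quad s(\beta)=8/7.$$
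Consider a customer whom the relaxation serves with one unit of products priced at 1. Multiplying their weights by $s(u)$ already reaches the cap $u$. For $u<\theta$ this multiplier is below one, and the capacity saved can go to cheaper products. If instead the cheaper products occupy much of the capacity, a high threshold frees that capacity for the expensive ones. Algorithm 1 chooses between these two transfers.

---

**Algorithm 1** Threshold Randomization (TR)

**Require:** $x\in\mathcal X$.

1. **Concentrated case:** $s(\beta)\,x(N_\beta)>K$.
   - Find $b\in[\theta,\beta]$ with $s(b)\,x(N_b)=K$. Set $\delta=s(b)-1$ and $\tau(u)=1+(1-s(u))/\delta$.
   - Draw $U$ with density $\mu(u)=\dfrac1{u(1-e^{-\tau(u)})}$ on $[\gamma,\theta)$, mass $1/4$ at $b$, and the remaining mass at $\theta$.
   - Set $z=s(U)x$ on $N_b$, $z=\tau(U)x$ on $N_U\setminus N_b$, and $z=0$ elsewhere.
2. **Dispersed case:** $s(\beta)\,x(N_\beta)\le K$.
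   - Draw $U$ with density $\mu(u)=\max\{\alpha/u^2,1/\alpha\}$ on $[\gamma,\beta)$ and the remaining mass at $\beta$.
   - On $N_U$, set $z=x$ if $U<\beta$ and $z=\frac87x$ if $U=\beta$. Set $z=0$ elsewhere.
3. Return $\mathrm{TR}(x)=\mathrm{Draw}(z)$.

---

If $\delta=0$, then $x$ vanishes outside $N_b$. In that event we set $\tau\equiv\infty$ and use the convention $0\cdot\infty=0$.

**LEMMA 2.** *Algorithm 1 is well defined, and $z\in\mathcal X$ always. In the concentrated case, the remaining mass placed at $\theta$ is at least $1/4$, and*
$$\mathbb E\,s(U)\le1,\qquad\mathbb E\,U\ge1-\gamma+(b-\theta)/7.$$

### 4.3 Theoretical Performance

**THEOREM 2.** *For every $x\in\mathcal X$ and every type $g$ satisfying Assumption 1,*
$$\mathbb E\,r_g(\mathrm{TR}(x))\ge\phi_g(x)-\gamma.$$

The main difficulty is that the relaxation may spread one customer over many prices, so that her cheap products divert sales from her expensive ones. In the concentrated case, we show that the resulting loss is governed by a convex function of one variable. In the dispersed case, we compare revenue with (2) one price level at a time.

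Since maximizing $\sum_g\lambda_g\phi_g(x)$ over $\mathcal X$ is a linear program, Theorem 2 has an immediate static consequence.

**COROLLARY 1.** *Given $\boldsymbol\lambda$ and the consideration sets, one can sample in polynomial time an assortment $S\in\mathcal S$ with $\mathbb E\,R(S,\boldsymbol\lambda)\ge R(S^*,\boldsymbol\lambda)-\gamma$.*

## 5 Subgradient-based Method on Learning the Relaxed Assortment

### 5.1 OGA-TR Algorithm

Algorithm 1 does not use the types, so only $x$ has to be learned. Sales do not directly reveal $\phi_g(x)$. They do reveal exponentials: the Poisson set of $\nu x$, restricted to $N_w$, makes no sale with probability $e^{-\nu x(L_g\cap N_w)}$. For $\nu\le1/2$ and large $K$, this set almost always fits the capacity. The next lemma shows that such exponentials suffice.

**LEMMA 3.** *For every $\epsilon\in(0,1)$ there is a function $q(\xi)=\sum_{j=1}^Jc_je^{-\nu_j\xi}$, with all $\nu_j\in(0,1/2]$, such that*
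$$\min\{1,\xi'\}-\min\{1,\xi\}\le q(\xi)(\xi'-\xi)+2\epsilon\qquad\text{for all }\xi,\xi'\ge0.$$

Fix such a function and let $C=J\max_j|c_j|$. Choose $K_0$ so that $2CKe^{-K/6}\le\epsilon$ for all $K\ge K_0$. Both constants depend only on $\epsilon$.

---

**Algorithm 2** Online Gradient Ascent with Threshold Randomization (OGA-TR)

**Require:** $x_1=0$, $G=2nC/\epsilon$, and $\eta=\sqrt{K/T}/G$.

**For** $t=1,\dots,T$:

1. Set $\hat\nabla_t=0$. With probability $1-\epsilon$, offer $\mathrm{TR}(x_t)$ and go to Step 5.
2. Draw $w\in[0,1]$, $i\in[n]$, $j\in[J]$ and $\sigma\in\{-1,1\}$ uniformly and independently. Let $A$ be the Poisson set of $\nu_jx_t$, restricted to $N_w$.
3. If $|A|\ge K$ or $p_i<w$, offer $\emptyset$ and go to Step 5.
4. Offer $A\cup\{i\}$ if $\sigma=1$ and $A$ otherwise. If a sale occurs, set $\hat\nabla_{t,i}=2nJc_j\sigma/\epsilon$.
5. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta\hat\nabla_t$ onto $\mathcal X$.

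---

### 5.2 Theoretical Performance

**THEOREM 3.** *Under Assumption 1, if $K\ge K_0$, then Algorithm 2 satisfies*
$$\mathrm{Reg}^\pi(T,\boldsymbol\lambda)\le(\gamma+4\epsilon)T+\frac{2C}{\epsilon}\,n\sqrt{KT}.$$
*The same bound holds against the best fixed assortment for any sequence of types chosen in advance.*

If $K<K_0$, then $|\mathcal S|\le(n+1)^{K_0}$. Running Exp3 on $\mathcal S$ is then efficient and has regret $O(\sqrt{|\mathcal S|T\log|\mathcal S|})$ (Auer et al. 2002). Since $Q\sqrt T\le\epsilon T+Q^2/(4\epsilon)$ for any $Q$, the rate $\gamma+5\epsilon$ is attainable. This proves the first claim of Theorem 1.

## 6 Lower Bound

### 6.1 Constructing Target and Blocking Sets

A Label Cover instance consists of a biregular bipartite graph $(V,W,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $(v,w)$ if $\pi_{vw}$ sends the label of $v$ to the label of $w$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. We use the following theorem (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

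*For every $\zeta>0$, there is a polynomial-time reduction from 3-SAT to Label Cover, with alphabets depending only on $\zeta$, that maps satisfiable formulas to value 1 and unsatisfiable formulas to value at most $\zeta$.*

Fix an integer $k\ge2$. Draw $w\in W$ uniformly, and draw $k$ independent uniform neighbors $v_1,\dots,v_k$ of $w$. For $j\in[k]$ and $\sigma'\in\Sigma'$, let
$$C_{j,\sigma'}=\{(v_j,\sigma):\pi_{v_jw}(\sigma)=\sigma'\}.$$
We form two random subsets of $V\times\Sigma$, making all choices independently.

- The *target set* $A$ contains, for each $\sigma'$, the set $C_{j,\sigma'}$ for one uniformly chosen $j$.
- The *blocking set* $B$ contains, for each $\sigma'$, the set $\bigcup_jC_{j,\sigma'}$ with probability $1/k$. In addition, for each pair $(j,\sigma)$, it contains $(v_j,\sigma)$ with probability $1/k^2$.

Both sets have at most $k|\Sigma|$ elements, and each contains any given element with probability at most $k/|V|$. For $X\subseteq V\times\Sigma$, let $H_A(X)$ and $H_B(X)$ be the probabilities that $X$ meets $A$ and $B$, respectively.

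**LEMMA 4.** *(a) If the value is 1, some $X$ of size $|V|$ has $H_A(X)=1$ and $H_B(X)\le2/k$.*

*(b) If the value is at most $k^{-9}$, every $X$ satisfies $H_A(X)\le H_B(X)+2/k$. If also $|X|\le(1+1/k)|V|$, then $H_A(X)\le\theta+3/k$.*

### 6.2 Hard Instances

**THEOREM 4.** *For every $\epsilon>0$ there are a constant $C'$ and a randomized polynomial-time reduction from 3-SAT to rank-based instances, with explicit $\boldsymbol\lambda$ and lists of length at most $C'$, such that the following holds with probability at least $0.9$. The instance has $\kappa\le C'n$, and*
$$R(S^*,\boldsymbol\lambda)\ge2\gamma-\epsilon\ \text{ if the formula is satisfiable},\qquad R(S^*,\boldsymbol\lambda)\le\gamma+\epsilon\ \text{ otherwise}.$$

The construction explains the constant. A share $\gamma/\theta$ of the customers can pay 1, and serving them takes nearly all the capacity. The others can pay amounts in $[\gamma,\theta]$, arranged so that a share $\gamma/u$ of the market can pay at least $u$. Collecting all these amounts earns $\gamma/\theta+\gamma\ln(\theta/\gamma)=2\gamma$.

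In the unsatisfiable case, selling at a price $u\le\theta$ diverts the customers who could pay more, and earns $u\cdot\gamma/u=\gamma$. Selling only at price 1 reaches a fraction $\theta$ of the top customers, which again earns $\gamma$.

### 6.3 Unrestricted Trees

Without Assumption 1, the price of tractability is 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, take a Label Cover instance. Create a product of price 0 for each vertex–label pair and a product of price 1 for each edge, and let $K=n$.

Each edge is an equally likely type. She buys her own product if it is offered, exactly one label is offered at each endpoint, and these labels satisfy the edge. Otherwise she leaves. This rule is a tree of constant depth, and $\kappa\le n+1$. The optimal revenue equals the value of the instance, which is either 1 or at most $\zeta$. The simulation argument in Appendix A.8 then excludes every rate below 1.

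## 7 Concluding Remarks

For customers who buy whenever an acceptable product is offered, polynomial-time computation costs $\gamma\approx41.6\%$ of the highest price per customer in the worst case. The constant is the same whether the firm knows the entire choice model or observes only whether each customer buys.

The randomization process is explicit and needs only the prices and the relaxed assortment. The learning policy serves to establish the threshold, and we have not quantified how $C$ and $K_0$ grow as $\epsilon$ decreases. Two questions remain open. One is whether regret $\gamma T+\mathrm{poly}(n)\sqrt T$ is achievable in polynomial time. The other is the exact price of tractability for lists of a given short length.

## References

Ahmadnejadsaein, M., A. Bennouna, O. El Housni. 2026. The value of experiments in assortment optimization. arXiv:2610.40557.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66 (6), 1661–1669.

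*Approximation regret for combinatorial bandits via feasible linearizations.* 2026. arXiv:2612.26992.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45 (3), 501–555.

Auer, P., N. Cesa-Bianchi, Y. Freund, R. E. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32 (1), 48–77.

Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82 (4), 681–720.

Bergemann, D., K. H. Schlag. 2008. Pricing without priors. *Journal of the European Economic Association*, 6 (2–3), 560–569.

Chen, Y.-C., V. V. Mišić. 2021. Assortment optimization under the decision forest model. arXiv:2103.14067.

Chen, Y.-C., V. V. Mišić. 2022. Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*, 68 (10), 7090–7111.

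Cornuéjols, G., M. L. Fisher, G. L. Nemhauser. 1977. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23 (8), 789–810.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59 (2), 305–322.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45 (4), 634–652.

Feldman, J., Y. Huang, H. Zhang. 2026. Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Feldman, J., A. Paul, H. Topaloglu. 2019. Assortment optimization with small consideration sets. *Operations Research*, 67 (5), 1283–1299.

Feldman, V. 2006. Optimal hardness results for maximizing agreements with monomials. *Proceedings of the 21st IEEE Conference on Computational Complexity*.

Kakade, S. M., A. T. Kalai, K. Ligett. 2009. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39 (3), 1088–1106.

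Li, Y., H. Wei, L. Xie, C. Zheng, H. Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing*, 27 (3), 763–803.

Streeter, M., D. Golovin. 2008. An online algorithm for maximizing submodular functions. *Advances in Neural Information Processing Systems*, 21.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Number the products of $L_g\cap N_u$ as $1,\dots,l$ in nondecreasing order of price. By Assumption 1, the customer pays at least the price of the first one that is drawn.

Let $h_j$ be the probability that $j$ is drawn, given that none of $1,\dots,j-1$ is. Set $h_j=1$ if this condition has probability zero. Under the condition, the draws remain independent and each selects $j$ with probability at least $z_j/K$. Hence
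$$h_j\ge1-(1-z_j/K)^K\ge h'_j:=1-e^{-z'_j}.$$

Define $V_{l+1}=0$ and $V_j=h_jp_j+(1-h_j)V_{j+1}$, and define $V'_j$ in the same way from $h'_j$. The expected revenue is at least $V_1$, and $V'_1=P(z')$.

We show $V_j\ge\min\{u,V'_j\}$ by backward induction. Put $W=\min\{u,V'_{j+1}\}$. Since $W\le p_j$,
$$V_j\ge h_jp_j+(1-h_j)W\ge h'_jp_j+(1-h'_j)W.$$
The last expression equals $V'_j$ if $W=V'_{j+1}$, and is at least $u$ if $W=u$. ∎

### A.2 Proof of Lemma 2

In the dispersed case, feasibility of $z$ is immediate. The mass at $\beta$ is
$$m=1-\int_\gamma^\beta\mu=3-\frac1\theta-\frac\beta\alpha\approx0.383472>0.\tag{3}$$
The rest of the proof concerns the concentrated case.

*Existence of $b$.* Let $F(u)=s(u)x(N_u)$ and $b=\inf\{u\in[\theta,\beta]:F(u)\ge K\}$. Because $s$ is continuous and $x(N_u)$ is nonincreasing, $F(b)\ge K$. Because $F$ is left-continuous and $F(\theta)\le K$, also $F(b)\le K$.

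*Feasibility.* We have $x(N_b)=K/(1+\delta)$, so the other products have total weight at most $K\delta/(1+\delta)$. For $\delta>0$, the identity $s(U)+\delta\tau(U)=1+\delta$ gives $\sum_iz_i\le K$. For $\delta=0$, we have $z\le x$.

*Estimates.* Put $d=b-\theta$. Then $\delta\le1/7$, and convexity of $s$ gives
$$\delta\le\frac{d}{7(\beta-\theta)}\le3d.$$
The function $1-s(u)$ is concave, vanishes at $\theta$, and exceeds $0.46>2(\theta-\gamma)$ at $\gamma$. Therefore
$$1-s(u)\ge2(\theta-u)\qquad\text{on }[\gamma,\theta].\tag{4}$$

Write $\mu(u)=1/u+\mu_1(u)$, where $\mu_1(u)=1/\big(u(e^{\tau(u)}-1)\big)$. If $\delta=0$, then $\mu_1=0$. Otherwise substitute $\xi=2(\theta-u)/\delta$, so that $\tau(u)\ge1+\xi$ by (4). Then
$$\int_\gamma^\theta\mu_1\le\frac\delta{2\gamma}\int_0^\infty\frac{d\xi}{e^{1+\xi}-1}=\frac\delta{2\gamma}\sum_{j\ge1}\frac{e^{-j}}j\le\frac{0.46}{14\gamma}<0.08,$$
$$\int_\gamma^\theta(\theta-u)\mu_1\le\frac{\delta^2}{4\gamma}\int_0^\infty\frac{\xi\,d\xi}{e^{1+\xi}-1}=\frac{\delta^2}{4\gamma}\sum_{j\ge1}\frac{e^{-j}}{j^2}\le\frac{\delta^2}4\le\frac{3d}{28}.$$
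The second line uses $\sum_je^{-j}/j^2<0.41<\gamma$.

By (1), $\int\mu<0.419+0.08<1/2$. The remaining mass at $\theta$ is therefore at least $1/4$.

Also by (1), $\int_\gamma^\theta(\theta-u)\,du/u=\theta+\gamma-1>0.048$. Consequently
$$\mathbb E\,U=\theta+\frac d4-\int_\gamma^\theta(\theta-u)\mu\ge1-\gamma+\frac d4-\frac{3d}{28}=1-\gamma+\frac d7.$$
Finally, (4) gives
$$\mathbb E\,s(U)-1=\frac\delta4-\int_\gamma^\theta(1-s)\mu\le\frac1{28}-2(0.048)<0.\qquad∎$$

### A.3 Proof of Theorem 2

Fix $g$, and let $a$ attain the maximum in (2), with $a=0$ outside $L_g$. Given $U$, define $z'$ by applying to $a$ the multipliers that Algorithm 1 applies to $x$. By Lemma 1, any lower bound on $P(z')$ that does not exceed $U$ is a lower bound on the conditional expected revenue.

The lowest price in a nonempty set is at least $1-\sum(1-p_i)$, where the sum runs over the set. Hence, for any set $N$ of products and any $c\ge0$,
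$$P(c\,a|_N)\ge1-e^{-c\,a(N)}-c\sum_{i\in N}a_i(1-p_i).\tag{5}$$

**Concentrated case.** Define
$$\ell=1-a(N_b),\qquad\chi=\sum_{i\in N_b}a_i(1-p_i),\qquad\omega(u)=a(N_u\setminus N_b)/\ell,$$
with $\omega\equiv0$ if $\ell=0$. The function $\omega$ is nonincreasing with values in $[0,1]$, and it vanishes identically if $\delta=0$. In this notation,
$$\phi_g(x)=1-\ell-\chi+\ell\int_0^b\omega.$$
Put $d=b-\theta$ and $\Delta=\mathbb E\,U-1+\gamma$. Lemma 2 gives $\Delta\ge d/7$.

Condition on $U=u$. With probability $1-e^{-\tau(u)\omega(u)\ell}$, the Poisson set of $z'$ contains a product outside $N_b$, and its lowest price is then at least $u$. Otherwise we apply (5) with $N=N_b$ and $c=s(u)$. Since
$$1-e^{-s(u)(1-\ell)}=u-(1-u)(e^{s(u)\ell}-1),$$
we obtain
$$P(z')\ge u-e^{-\tau(u)\omega(u)\ell}(1-u)(e^{s(u)\ell}-1)-s(u)\chi.$$
The right side is at most $u$, so it bounds the revenue. Averaging over $U$ and using $\mathbb E\,s(U)\le1$ gives
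$$\phi_g(x)-\mathbb E\,r_g(\mathrm{TR}(x))\le\gamma-\Delta+\ell\,\Psi(\ell),\tag{6}$$
where, with $\omega$ held fixed,
$$\Psi(\xi)=-1+\int_0^b\omega+\mathbb E\Big[(1-U)\int_0^{s(U)}e^{(v-\tau(U)\omega(U))\xi}\,dv\Big].$$
The function $\Psi$ is convex, so it suffices to bound it at 0 and 1.

At 0, we use $(1-u)s(u)\le1/e$ and $\int_0^b\omega\le\theta+d\,\omega(\theta)$. These give
$$\Psi(0)\le d\,\omega(\theta).$$

At 1, the identity $(1-u)(e^{s(u)}-1)=u$ gives
$$\Psi(1)=\Delta-\gamma+\int_0^b\omega-\mathbb E\big[U(1-e^{-\tau(U)\omega(U)})\big].$$
By concavity, $1-e^{-\tau\omega}\ge\omega(1-e^{-\tau})$. The density $\mu$ thus contributes at least $\int_\gamma^\theta\omega$ to the expectation. The mass at $\theta$ contributes at least $\theta^2\omega(\theta)/4$, and $\theta^2/4>0.099>2(\beta-\theta)\ge2d$. Since $\int_0^b\omega\le\gamma+\int_\gamma^\theta\omega+d\,\omega(\theta)$, it follows that
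$$\Psi(1)\le\Delta-d\,\omega(\theta).$$

By convexity, the right side of (6) is at most
$$\gamma-(1-\ell^2)\Delta+\ell(1-2\ell)\,d\,\omega(\theta).$$
For $\ell\ge1/2$, this is at most $\gamma$. For $\ell<1/2$, it is at most $\gamma-\frac d7(13\ell^2-7\ell+1)$. The quadratic has discriminant $-3$ and is therefore positive. This completes the concentrated case.

**Dispersed case.** We use one elementary fact twice.

> (∗) If $\Gamma(0)=0\le\Gamma(1)$, $\Gamma'$ is convex on $[0,1]$, and $\Gamma'(1)<0$, then $\Gamma\ge0$ on $[0,1]$.

Indeed, $\{\Gamma'<0\}$ is an interval containing 1. So $\Gamma$ is first nondecreasing and then decreasing, and its minimum is at an endpoint.

Let $y(w)=a(N_w)\in[0,1]$, so that $\phi_g(x)=\int_0^1y$. Put
$$Y=y(\beta),\qquad\chi=\sum_{i\in N_\beta}a_i(1-p_i)=\int_\beta^1(Y-y(w))\,dw.$$
Let $f(y)=1-e^{-y}$ and $h(y)=(e^y-1)/e$. Both increase from 0 to $\theta$ on $[0,1]$.

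Condition on $U=u<\beta$. The probability that the Poisson set is nonempty with lowest price at least $w$ equals $f(y(u))$ for $w\le u$. For $w>u$ it equals $e^{-y(u)}(e^{y(w)}-1)\ge h(y(w))$. Therefore
$$P(z')\ge u\,f(y(u))+\int_u^{\min\{1,u/\theta\}}h(y(w))\,dw.$$
The right side is at most $u\theta+\theta(u/\theta-u)=u$, so it bounds the revenue. For $U=\beta$, (5) gives the bound $1-e^{-8Y/7}-\frac87\chi$, which is at most $\beta$.

Extend $\mu$ by zero, and let $M(w)=\int_0^w\mu$ and $B(w)=M(w)-M(\theta w)$. Averaging over $U$ and exchanging integrals, with $m$ as in (3), we obtain
$$\mathbb E\,r_g(\mathrm{TR}(x))\ge E_1+E_2,$$
where
$$E_1=\int_\gamma^\beta\big[w\mu(w)f(y(w))+B(w)h(y(w))\big]\,dw,$$
$$E_2=\int_\beta^1B(w)h(y(w))\,dw+m\Big(1-e^{-8Y/7}-\frac87\chi\Big).$$
Since $\int_0^\gamma y\le\gamma$, it remains to show $E_1\ge\int_\gamma^\beta y$ and $E_2\ge\int_\beta^1y$.

*Bounding $E_1$.* On $[\gamma,\alpha]$ we have $B(w)=M(w)=1/\theta-\alpha/w$, so $w\mu(w)+B(w)=1/\theta$. For $w=\alpha(1+v)\in[\alpha,\beta)$,
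$$w\mu(w)=1+v,\qquad M(w)=\frac1\theta-1+v,\qquad M(\theta w)=\frac v{\theta(1+v)}\le2v.$$
Thus $w\mu(w)+B(w)\ge1/\theta$ throughout $[\gamma,\beta)$. Also $0\le B(w)\le1-m<0.62$.

For a fixed $B\in[0,0.62]$, let $\Gamma(y)=(1/\theta-B)f(y)+Bh(y)-y$. Then $\Gamma(0)=\Gamma(1)=0$, the derivative $\Gamma'$ is convex, and
$$\Gamma'(1)=\frac1{e-1}+\theta B-1<0.582+0.392-1<0.$$
By (∗), the integrand of $E_1$ is at least $y(w)$.

*Bounding $E_2$.* On $[\beta,1]$ we have $B(w)=1-m-1/\theta+\alpha/(\theta w)$, which is decreasing. Its integral is
$$D=\frac\alpha\theta\ln\frac1\beta-(1-\beta)\Big(\frac1\theta-1+m\Big)\approx0.399990-0.307888=0.092102.$$
We need two numerical inequalities:
$$\theta D+m\beta>0.0582+0.2611>0.3190>1-\beta,\tag{7}$$
$$\frac D{1-\beta}+\frac{8m}7<0.29+0.44<1.\tag{8}$$

Because $h'\le1$, we have $h(y(w))\ge h(Y)-(Y-y(w))$. Because $B$ decreases and $Y-y$ is nondecreasing, Chebyshev's integral inequality gives $\int_\beta^1B\,(Y-y)\le D\chi/(1-\beta)$. Together with (8), this yields
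$$E_2\ge Dh(Y)+m(1-e^{-8Y/7})-\chi.$$

Now let $\Gamma(Y)=Dh(Y)+m(1-e^{-8Y/7})-(1-\beta)Y$. Its derivative is convex, $\Gamma(1)>0$ by (7), and $\Gamma'(1)=D+(1-\beta)(8m/7-1)<0$ by (8). By (∗),
$$E_2\ge(1-\beta)Y-\chi=\int_\beta^1y.\qquad∎$$

### A.4 Proof of Lemma 3

Let $q_0$ equal 1 on $[0,1]$, equal 0 on $[1+\epsilon,\infty)$, and be linear in between. We first check the required inequality for $q_0$, with error $\epsilon$. It is immediate for $\xi\le1$. For $\xi>1$,
$$\min\{1,\xi'\}-1\le q_0(\xi)(\xi'-1)\le q_0(\xi)(\xi'-\xi)+\epsilon.$$

The span of $\{e^{-\nu\xi}:0<\nu\le1/4\}$ is uniformly dense in $C_0[0,\infty)$. To see this, take a finite signed measure that annihilates the span. Its Laplace transform is analytic and vanishes on an interval, so the measure is zero. Density follows from the Hahn–Banach and Riesz theorems.

Choose $q_1$ in this span within $\epsilon/8$ of $q_0(\xi)e^{\xi/4}$, and set $q=(q_1+\epsilon/8)e^{-\xi/4}$. Then $q$ has the required form, and
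$$0\le q-q_0\le(\epsilon/4)e^{-\xi/4}.$$
Hence $(q(\xi)-q_0(\xi))(\xi'-\xi)\ge-\epsilon(\xi/4)e^{-\xi/4}\ge-\epsilon$, which proves the lemma. ∎

### A.5 Proof of Theorem 3

Fix the types $g_1,\dots,g_T$ and an assortment $S\in\mathcal S$. Put $x^*=\mathbf 1_S$, and define
$$\nabla_{t,i}=\int_0^1\mathbf 1\{i\in L_{g_t}\cap N_w\}\;q\big(x_t(L_{g_t}\cap N_w)\big)\,dw.$$
Integrating Lemma 3 over $w$ and using (2) gives
$$\phi_{g_t}(x^*)-\phi_{g_t}(x_t)\le\langle\nabla_t,x^*-x_t\rangle+2\epsilon.\tag{9}$$

Adding $i$ to $A$ changes the sale indicator exactly when $i\in L_{g_t}$ and $A\cap L_{g_t}=\emptyset$. Therefore
$$\mathbb E[\hat\nabla_{t,i}\mid x_t]=\sum_jc_j\int_0^1\mathbf 1\{i\in L_{g_t}\cap N_w\}\;\mathbb P\big(A\cap L_{g_t}=\emptyset,\ |A|<K\mid x_t,j,w\big)\,dw.$$
Without the restriction $|A|<K$, the right side equals $\nabla_{t,i}$. The size $|A|$ is a sum of independent indicators with mean at most $K/2$, so the Chernoff bound gives $\mathbb P(|A|\ge K)\le e^{-K/6}$. Each coordinate thus has bias at most $Ce^{-K/6}$. Since $\|x^*-x_t\|_1\le2K$ and $K\ge K_0$, replacing $\nabla_t$ by $\hat\nabla_t$ in (9) costs at most $\epsilon$ in expectation.

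Projection is nonexpansive, and $\|\hat\nabla_t\|_2\le G$. Hence
$$2\eta\langle\hat\nabla_t,x^*-x_t\rangle\le\|x_t-x^*\|_2^2-\|x_{t+1}-x^*\|_2^2+\eta^2G^2.$$
Summing over $t$, with $\|x_1-x^*\|_2^2\le K$, gives $\sum_t\langle\hat\nabla_t,x^*-x_t\rangle\le G\sqrt{KT}$. It follows that
$$\sum_t\mathbb E\,\phi_{g_t}(x_t)\ge\sum_tr_{g_t}(S)-3\epsilon T-G\sqrt{KT}.$$

By Theorem 2, the expected revenue in period $t$ is at least $\mathbb E\,\phi_{g_t}(x_t)-\gamma-\epsilon$. This proves the bound for a fixed sequence of types. Taking $S=S^*$ and averaging over the types proves the regret bound. ∎

### A.6 Proof of Lemma 4

(a) Let $X$ consist of the pairs $(v,\text{label of }v)$ from a labeling that satisfies every edge. Then $X$ meets $C_{j,\sigma'}$ exactly when $\sigma'$ is the label of $w$. Hence $H_A(X)=1$ and $H_B(X)\le1/k+k/k^2$.

(b) Let $X_v=\{\sigma:(v,\sigma)\in X\}$ and $Z=\sum_j|X_{v_j}|$. Call the tuple $(w,v_1,\dots,v_k)$ *large* if $Z>k^3$. Call it *colliding* if it is not large and two of the $k$ sets $\pi_{v_jw}(X_{v_j})$ intersect.

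We first bound the probability of a colliding tuple. Label each $v$ by a uniform element of $X_v$. Independently, label each $w$ by choosing a uniform neighbor $v'$ and projecting a uniform element of $X_{v'}$. Use arbitrary labels when these sets are empty. If tuples collide with probability $\varrho$, then by symmetry the first two sets witness a collision with probability at least $\varrho/k^2$. The labeling therefore satisfies an expected fraction at least $\varrho k^{-2}k^{-6}$ of the edges. Since the value is at most $k^{-9}$, we get $\varrho\le1/k$.

Now fix a tuple that is neither large nor colliding, and let $Z'=|\bigcup_j\pi_{v_jw}(X_{v_j})|\le Z$. For each $\sigma'$ in this union, exactly one $j$ has $C_{j,\sigma'}\cap X\ne\emptyset$. So $A$ misses $X$ with probability exactly $(1-1/k)^{Z'}$, and $B$ misses $X$ with at most this probability. For a large tuple, $B$ misses $X$ with probability at most $(1-k^{-2})^{k^3}\le1/k$. Combining the three kinds of tuple gives $H_A(X)\le H_B(X)+2/k$.

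Finally, suppose $|X|\le(1+1/k)|V|$. Each $v_j$ is uniform on $V$, so $\mathbb E\,Z\le k+1$. By Markov's inequality, a tuple is large with probability at most $1/k$. Jensen's inequality gives
$$H_A(X)\le1-\mathbb E\,(1-1/k)^Z+\frac2k\le1-(1-1/k)^{k+1}+\frac2k\le\theta+\frac3k.$$
The last step uses $(1-1/k)^{k-1}\ge1/e$. ∎

### A.7 Proof of Theorem 4

*Parameters.* For an integer $h$ and $j=1,\dots,h+1$, let
$$u_j=\gamma+(j-1)(\theta-\gamma)/h,\qquad q_j=\gamma/u_j.$$
Thus $q_1=1$ and $q_{h+1}=\gamma/\theta$. As $h\to\infty$, (1) gives
$$\sum_{j\le h}(q_j-q_{j+1})u_j+q_{h+1}=\gamma\sum_{j\le h}\frac{u_{j+1}-u_j}{u_{j+1}}+\frac\gamma\theta\longrightarrow2\gamma.$$
Fix $h$ so that this quantity is at least $2\gamma-\epsilon/4$. Then fix $k\ge\max\{2,12h/\epsilon\}$, and reduce the formula to Label Cover with $\zeta=k^{-9}$.

*Products.* There are $h+1$ disjoint levels. Level $j\le h$ is a copy of $V\times\Sigma$, priced at $u_j$. Level $h+1$ is priced at 1 and is built from the disjoint union of $hk$ copies of the Label Cover instance. This union has the same value as the original. Set $K=(h+hk)|V|$.

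*Customers.* A customer has a level in $\{1,\dots,h+1\}$, which is at least $j$ with probability $q_j$. A customer of level $j$ has the preference list $B_1,\dots,B_{j-1},A_j$. Here $B_i$ is a blocking set in level $i$ and $A_j$ is a target set in level $j$. These sets are drawn independently, and each is listed in a fixed order.

*Satisfiable case.* Offer the set from Lemma 4(a) in every level, which uses exactly $K$ products. With probability at least $1-2h/k$, a customer finds nothing in her blocking sets and buys in her own level. The revenue is at least $2\gamma-\epsilon/2$.

*Unsatisfiable case.* Fix a feasible assortment. Let $a_j$ and $b_j$ be the probabilities that it meets the target set and the blocking set of level $j$. Its top level contains at most $K=(1+1/k)\,hk|V|$ products. Lemma 4(b) therefore gives $a_j\le b_j+2/k$ and $a_{h+1}\le\theta+3/k$. With $\Pi_j=\prod_{i<j}(1-b_i)$, the revenue equals
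$$\sum_{j\le h}\Pi_ju_j\big[(q_j-q_{j+1})a_j+q_{j+1}b_j\big]+\Pi_{h+1}q_{h+1}a_{h+1}.$$
Since $u_jq_j=\theta q_{h+1}=\gamma$, this is at most
$$\gamma\Big(\sum_{j\le h}\Pi_jb_j+\Pi_{h+1}\Big)+\frac3k=\gamma+\frac3k\le\gamma+\frac\epsilon2.$$

*Few index sets.* Let $\mathcal F$ consist of $\lceil32n/\epsilon^2\rceil$ independently sampled customers, with $\boldsymbol\lambda$ uniform. By Hoeffding's inequality and a union bound, the revenue of every assortment changes by at most $\epsilon/4$, except with probability $2^{n+1}e^{-4n}\le0.05$. Replacing the constants $u_j$ and $q_j$ by close rationals changes revenues by at most another $\epsilon/4$.

Let $D_i$ be the number of sampled lists that contain product $i$. Each $I_{i,S}$ is a subset of these types, so $\kappa\le\sum_i2^{D_i}$. A list contains $i$ with probability at most $k/|V|$, and $n=(h+hk)|\Sigma||V|$. Hence
$$\mathbb E\,2^{D_i}\le e^{|\mathcal F|k/|V|}=O_\epsilon(1).$$
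By Markov's inequality, $\kappa=O_\epsilon(n)$ with probability at least $0.95$. Every list has length at most $(h+1)k|\Sigma|$. ∎

### A.8 Proof of Theorem 1

Section 5.2 shows that $\rho^*\le\gamma$. Suppose that some $\rho<\gamma$ is attainable, and apply Theorem 4 with $\epsilon=(\gamma-\rho)/4$.

Choose a polynomially large $T$ such that the additive term in the policy's regret bound is at most $\epsilon T$ whenever $\kappa\le C'n$. Simulate the policy on customers drawn from $\boldsymbol\lambda$, stopping if it exceeds its time bound for such $\kappa$. Accept if some offered assortment has $R(S_t,\boldsymbol\lambda)>\gamma+\epsilon$.

Condition on the event in Theorem 4. An unsatisfiable formula is never accepted. For a satisfiable formula,
$$\mathbb E\Big[\frac1T\sum_tR(S_t,\boldsymbol\lambda)\Big]\ge2\gamma-\epsilon-\rho-\epsilon=\gamma+2\epsilon.$$
Revenues are at most 1, so the simulation accepts with probability at least $\epsilon$. Repeating it $\lceil3/\epsilon\rceil$ times decides 3-SAT in randomized polynomial time with error at most $0.15$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
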